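# A note on the attainable accuracy of unconditional approximations for guided Nadaraya–Watson estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Glad (1998b) states the unconditional mean and variance of a guided Nadaraya–Watson estimator with remainders $O(h^4+h/n)$ and $O(h/n)$. We determine how far this accuracy can be taken, for smooth models and fixed, symmetric, non-negative kernels satisfying mild moment conditions. For log-concave kernels the variance remainder is valid exactly when $nh^3$ stays away from zero. With $n+1$ in place of $n$ in the leading term, each bandwidth $n^{-\alpha}$, $0<\alpha<1$, can be reached by some bounded kernel, and the largest zero of a Laguerre polynomial gives a sharp lower bound on the height of that kernel. Up to scale and rearrangement, $-\frac12\log|u|$ on $[-1,1]$ is the only kernel that reaches all these bandwidths. For a fixed guide, an explicit rearrangement of it also removes the term $h/n$ from the bias, at the least possible cost in efficiency. For compactly supported kernels, the variance results extend to regularly estimated guides.

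**Key words:** Gauss–Laguerre quadrature, logarithmic kernel, lower bound, Nadaraya–Watson estimator, parametric guide, unconditional variance.

## Introduction

The regression estimators of Glad (1998a) multiply a parametric guide by a kernel estimate of a correction factor. For the Nadaraya–Watson version $\tilde m$, Glad (1998b) approximates the mean and variance without conditioning on the design, and points to higher accuracy as the gain. The remainder in the mean is $O(h^4+h/n)$, and the variance is given as

$$\mathrm{Var}\,\tilde m(x)=\frac{R(K)\sigma^2(x)}{nhf(x)}+O(h/n),\qquad R(K)=\int K^2,\tag{1}$$

for $h\to0$ and $nh\to\infty$. This note asks how much accuracy of this kind is attainable.

Formula (1) turns out to need a further restriction on the bandwidth. The ratio expansion behind it assumes variances of order $1/n$ where they are of order $1/(nh)$, so that terms of order $(nh)^{-2}$ and smaller are lost. This does not affect the leading term, and it is harmless at the usual bandwidth $h\asymp n^{-1/5}$. The lost terms can, however, be made to cancel. To describe this we also consider

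$$\mathrm{Var}\,\tilde m(x)=\frac{R(K)\sigma^2(x)}{(n+1)hf(x)}+O(h/n),\tag{2}$$

which is equivalent to (1) when $nh^2$ stays away from zero.

All results are for a fixed kernel, under the smoothness and moment assumptions of Condition 1 below. In Section 1 we attach a variance order $k$ and a bias order $l$ to each kernel. For finite $k$, formula (2) holds if and only if $n^kh^{k+2}$ stays away from zero. In Section 2 we find the best lower bound on $\|K\|_\infty/R(K)$ for each variance order, and identify all kernels with $k=\infty$. We then construct a kernel for which all power corrections in $1/(nh)$ to the leading bias and variance vanish, and prove that no kernel with this property is more efficient. Section 3 treats estimated guides, for compactly supported kernels.

Unconditional leading terms for the ordinary estimator go back to Collomb (1977); see Ziegler (2001) for approximations to its bias. With the uniform kernel the problem is one of reciprocal binomial moments, treated by Stephan (1945) and Chao and Strawderman (1972). Our tools are known. The Laplace transform method for moments of ratios is in Cressie et al. (1981) and, for a sum of squares divided by a squared sum, in Fuchs, Joffe and Teugels (2002). Characterising the gamma law through its transform is an idea of Lukacs (1955), and Theorem 2 uses the Chebyshev–Markov quadrature argument. We believe the new parts to be the cancellation criterion, the resulting sharp limits on bandwidth, height and efficiency, and the extremal kernels.

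## 1 Accuracy with a fixed start

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, with design density $f$, regression function $m$ and conditional variance $\sigma^2$. Fix a point $x\in\mathbb R$ and a non-random guide $m_0$, and put $r=m/m_0$. Write

$$\kappa_i=K\Big(\frac{X_i-x}{h}\Big),\qquad S=\sum_{i=1}^n\kappa_i,\qquad w_i=\kappa_i/S,$$

with $w_i=0$ if $S=0$. The guided estimator is

$$\tilde m(x)=\sum_{i=1}^n w_iY_i\,\frac{m_0(x)}{m_0(X_i)}.\tag{3}$$

**Condition 1**

1. *Near $x$, the functions $f,m,m_0$ are $C^4$ and $\sigma^2$ is $C^2$. Also $f(x)>0$, $\sigma^2(x)>0$ and $m_0(x)\ne0$.*
2. *Either $K$ has compact support, or $m_0$ has no zeros and $f$, $r$, $\sigma^2/m_0^2$ are bounded on $\mathbb R$.*
3. *$K$ is a symmetric density, not depending on $n$, with $\int u^4K(u)\,du<\infty$ and $\int Ke^{\varepsilon K}<\infty$ for some $\varepsilon>0$.*

From now on, a kernel is a function satisfying item 3. This includes all kernels allowed in Glad (1998b). Limits are taken as $n\to\infty$, $h\to0$ and $nh\to\infty$. The letters $c,C$ denote positive constants that may depend on the model and the kernel. Put

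$$\lambda=(n+1)hf(x),\qquad \mu_j=\int K^j,\qquad \theta=\tfrac12R(K),\qquad \sigma_K^2=\int u^2K(u)\,du,$$

$$B(x)=\tfrac12m_0(x)\{r''(x)+2r'(x)f'(x)/f(x)\}.$$

For $j\ge1$ define

$$a_j=(-1)^j(j+1)\{\mu_{j+2}-(j+2)!\,\theta^{j+1}\},\qquad b_j=(-1)^j\int(u^2-\sigma_K^2)K(u)^{j+1}du.$$

The *variance order* $k$ is the first $j$ with $a_j\neq0$, and the *bias order* $l$ is the first $j$ with $b_j\ne0$. Either may be infinite. Neither is the order of a kernel in the usual sense.

Let $U$ have density $K$ and put $V=K(U)$, so that $V>0$ and $\mathrm EV^j=\mu_{j+1}$. Then

$$k\ge j\iff \mathrm E(V/\theta)^i=(i+1)!\quad\text{for }0\le i\le j.\tag{4}$$

These are the moments of the gamma density $ze^{-z}$, and they determine it. Hence $k=\infty$ if and only if $V/\theta$ has this density.

Similarly, $\mathrm EU^2e^{\varepsilon V/2}<\infty$ by the Cauchy–Schwarz inequality. So $\mathrm E(U^2-\sigma_K^2)e^{-tV}$ is analytic for $\mathrm{Re}\,t>-\varepsilon/2$, vanishes at zero, and has derivatives $b_j$ there. By uniqueness of Laplace transforms,

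$$l=\infty\iff \mathrm E(U^2\mid V)=\sigma_K^2.\tag{5}$$

**Theorem 1** *Under Condition 1, the estimator (3) satisfies*

$$\mathrm E\,\tilde m(x)=m(x)+h^2B(x)\Big\{\sigma_K^2+\frac{b_l+o(1)}{\lambda^{l}}\Big\}+O(h^4+e^{-c\lambda}),$$

$$\mathrm{Var}\,\tilde m(x)=\frac{\sigma^2(x)}{\lambda}\Big\{R(K)+\frac{a_k+o(1)}{\lambda^{k}}\Big\}+O(h/n+e^{-c\lambda}).$$

*When $l$ or $k$ is infinite, the corresponding fraction is absent.*

**Proof** Put $Z_i=Y_im_0(x)/m_0(X_i)-m(x)$ and $\bar Z=\sum w_iZ_i$. For $i=0,1,2$ let $g_i(z)=\mathrm E(Z_1^i\mid X_1=z)$. Then $g_1(z)=m_0(x)\{r(z)-r(x)\}$ and $g_2(x)=\sigma^2(x)$. For small $h$, the $g_i$ are bounded wherever the kernel weight is positive.

We have $\tilde m(x)-m(x)=\bar Z-m(x)1\{S=0\}$. With $P_0=\Pr(S=0)$, this gives

$$\mathrm{Var}\,\tilde m(x)=\mathrm{Var}\,\bar Z+m(x)^2P_0(1-P_0)+2m(x)P_0\,\mathrm E\bar Z.\tag{6}$$

Write $\kappa=\kappa_1$, abbreviate $g_i(X_1)$ to $g_i$, and let $p=p(t)=1-\mathrm Ee^{-t\kappa}$. On $\{S>0\}$, insert $S^{-1}=\int_0^\infty e^{-tS}dt$ and $S^{-2}=\int_0^\infty te^{-tS}dt$. Independence yields

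$$\mathrm E\bar Z=n\int_0^\infty \mathrm E(\kappa g_1e^{-t\kappa})(1-p)^{n-1}dt$$

and $\mathrm E\bar Z^2=J_1+J_2$, where

$$J_1=n\int_0^\infty t\,\mathrm E(\kappa^2g_2e^{-t\kappa})(1-p)^{n-1}dt,$$

$$J_2=n(n-1)\int_0^\infty t\,\{\mathrm E(\kappa g_1e^{-t\kappa})\}^2(1-p)^{n-2}dt.$$

Fubini's theorem applies because the $g_i$ are bounded and $\sum w_i\le1$.

Since $K$ is symmetric, only the even part of $u\mapsto(g_if)(x+hu)$ enters these expectations. By Condition 1 this part is $(g_if)(x)+O(h^2u^2)$, uniformly on the support of $K$. Also $\int u^2K^2<\infty$ and $\int K^je^{-K}>0$. Hence, for $j=1,2$ and uniformly in $0\le t\le1$,

$$\mathrm E(\kappa^jg_ie^{-t\kappa})=h\{(g_if)(x)+O(h^2)\}\int K^je^{-tK}.\tag{7}$$

Let $\psi(t)=\int(1-e^{-tK})$. Taking $i=0$, $j=1$ in (7), and then integrating in $t$, we get

$$p'=hf(x)\psi'\{1+O(h^2)\},\qquad p=hf(x)\psi\{1+O(h^2)\}\qquad\text{on }[0,1].\tag{8}$$

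In each of the three integrals above, the range $t>1$ contributes at most

$$C\,\mathrm E(1+S)e^{-S}\le 2C\,\mathrm Ee^{-S/2}=2C\{1-p(\tfrac12)\}^n=O(e^{-c\lambda}).$$

The same bound holds for $P_0$. It therefore suffices to study $\bar Z$ and the range $t\le1$.

For a function $\varphi$ on $[0,1]$ write $\langle\varphi\rangle=n\int_0^1\varphi\,p'(1-p)^{n-1}dt$. Substituting $y=p(t)$ and using (8) reduces $\langle\psi^j\rangle$ to a beta integral:

$$\langle\psi^j\rangle=\frac{j!\,\{1+O(h^2+e^{-c\lambda})\}}{(n+1)\cdots(n+j)\,\{hf(x)\}^j},\qquad \langle1\rangle=1+O(e^{-c\lambda}).\tag{9}$$

Here the omitted part $n\int_{p(1)}^1y^j(1-y)^{n-1}dy$ is $O(n^{-j}\{1-p(1)\}^{n/2})$, by the Cauchy–Schwarz inequality. Since $\psi(t)=t+O(t^2)$ and $\psi(t)\asymp t$ on $[0,1]$, leading terms and remainders in $t$ may be rewritten in terms of $\psi$.

Consider $J_1$ first. By (7) and (8),

$$J_1=\sigma^2(x)\{1+O(h^2)\}\langle G\rangle+O(e^{-c\lambda}),\qquad G(t)=-t\psi''(t)/\psi'(t).$$

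The function $\psi_*(t)=t/(1+\theta t)$ satisfies

$$-t\psi_*''/\psi_*'=R(K)\psi_*.\tag{10}$$

If $k=\infty$, then $\psi'(t)=\mathrm Ee^{-tV}=(1+\theta t)^{-2}$. Thus $\psi=\psi_*$, and $G=R(K)\psi$ exactly.

If $k<\infty$, compare the series $\psi=\sum_{j\ge1}(-1)^{j-1}\mu_jt^j/j!$ and $\psi_*=\sum_{j\ge1}(-\theta)^{j-1}t^j$ near zero. Their difference begins with $-a_kt^{k+2}/\{(k+1)(k+2)!\}$. Differentiating and using (10), we obtain

$$G=R(K)\psi+\frac{a_k}{(k+1)!}\psi^{k+1}+O(\psi^{k+2})\qquad\text{on }[0,1].$$

By (9), and since $h^2/\lambda\asymp h/n$, the term $J_1$ has in both cases the expansion claimed for the variance.

Next we show that $J_2-(\mathrm E\bar Z)^2$ is negligible. Put $\gamma(t)=\mathrm E(\kappa g_1e^{-t\kappa})/p'(t)$. Because $g_1(x)=0$, (7) shows that both $\gamma$ and $\gamma'$ are $O(h^2)$ on $[0,1]$. Hence

$$\mathrm E\bar Z=\langle\gamma\rangle+O(e^{-c\lambda})=\gamma(0)+O(h^2/\lambda+e^{-c\lambda}).\tag{11}$$

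On $[0,1]$ we have $p''=O(h)$ and $p\asymp ht$, so that $tp'=p\{1+O(t)\}$ and $t=O(p/h)$. The substitution $y=p(t)$ now gives

$$J_2=n(n-1)\int_0^{p(1)}\{\gamma(0)^2+O(h^3y)\}\,y(1-y)^{n-2}dy+O(e^{-c\lambda})=\gamma(0)^2+O(h^3/n+e^{-c\lambda}).$$

Thus $J_2-(\mathrm E\bar Z)^2=O(h^3/n+e^{-c\lambda})$, which proves the variance formula.

For the mean, the even part of $(g_1f)(x+hu)$ is $f(x)B(x)h^2u^2+O(h^4u^4)$. Therefore

$$\gamma(t)=h^2B(x)M(t)+O(h^4),\qquad M(t)=\frac{\mathrm EU^2e^{-tV}}{\mathrm Ee^{-tV}}.$$

If $l=\infty$, then $M=\sigma_K^2$ by (5). Otherwise $M=\sigma_K^2+b_l\psi^l/l!+O(\psi^{l+1})$. Insert this in the first equality of (11) and apply (9). $\square$

**Corollary 1** *Assume Condition 1.*

1. *If $k<\infty$, then (2) holds if and only if $\liminf n^kh^{k+2}>0$. If $k=\infty$, then (2) holds whenever $nh/\log n\to\infty$.*
2. *If $k=1$, then (1) holds if and only if $\liminf nh^3>0$. Every log-concave kernel has $k=1$.*
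3. *If $2\le k\le\infty$, then (1) holds when $\liminf nh^2>0$. It fails for $h=n^{-\alpha}$ with $\frac12<\alpha<1$ and $\alpha\ne1-1/k$.*

**Proof** For finite $k$ we have $e^{-c\lambda}=o(\lambda^{-k-1})$, so (2) is equivalent to $\lambda^{-k}=O(h^2)$. If $nh/\log n\to\infty$, then $e^{-c\lambda}$ decreases faster than any power of $n$. This proves item 1.

The leading terms of (1) and (2) differ by $\sigma^2(x)R(K)/(n\lambda)=o(\lambda^{-2})$, which gives the first claim of item 2. For a log-concave density $K$ on $\mathbb R$, the function $s\mapsto s\int K^s$ is log-concave on $(0,\infty)$ (Fradelizi, Madiman and Wang 2016). Hence $3\mu_3\le4R(K)^2$, and

$$a_1=3R(K)^2-2\mu_3\ge R(K)^2/3>0.$$

The first claim of item 3 follows from item 1. For the second, $\lambda/\sigma^2(x)$ times the error in (1) equals

$$\{a_k+o(1)\}\lambda^{-k}-R(K)/n+O(h^2).$$

The first term is either absent or of a different order from the second. The sum is therefore at least $c/n$ in absolute value, while $h^2=o(1/n)$. $\square$

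Thus the uniform, triangular, Epanechnikov and Gaussian kernels all have the same limit, $h\asymp n^{-1/3}$.

## 2 Kernels of highest accuracy

We first ask what a kernel must look like to pass this limit. Write an integer $j\geq1$ as $j=2s-2+\eta$, with $s\ge1$ and $\eta\in\{1,2\}$. Let $\xi_j$ be the largest zero of the Laguerre polynomial $L_s^{(\eta)}$, the orthogonal polynomial of degree $s$ for the weight $z^\eta e^{-z}$ on $(0,\infty)$. The first values are $\xi_1=2$, $\xi_2=3$, $\xi_3=3+\sqrt3$ and $\xi_4=6$. As $j\to\infty$, $\xi_j\sim2j$ (Szegő 1975, Chapter VI).

**Theorem 2** *Every kernel of variance order at least $j$ satisfies*

$$\|K\|_\infty/R(K)\ge\tfrac12\xi_j.$$

*The constant is the best possible. Unimodal step kernels attain it for odd $j$ and come arbitrarily close to it for even $j$.*

*Consequently, let $h=n^{-\alpha}$ with $0<\alpha<1$. Under Condition 1, the infimum of $\|K\|_\infty/R(K)$ over kernels for which (2) holds is $\frac12\xi_j$, where $j=\lceil2\alpha/(1-\alpha)\rceil$.*

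**Proof** Put $W=V/\theta$ and write $L_s^{(\eta)}(z)=(z-\xi_j)Q(z)$. The polynomial $z^{\eta-1}(z-\xi_j)Q(z)^2$ has degree $j$. By (4) and orthogonality,

$$\mathrm E\,W^{\eta-1}(W-\xi_j)Q(W)^2=\int_0^\infty L_s^{(\eta)}(z)Q(z)z^\eta e^{-z}dz=0.$$

If $0<W<\xi_j$ almost surely, this forces $Q(W)=0$ almost surely. But (4) also gives $\mathrm EQ(W)^2=\int_0^\infty Q(z)^2ze^{-z}dz>0$. Hence $\|K\|_\infty\ge\theta\xi_j$.

For sharpness, take any distribution with mean 2 and finitely many atoms $z_i>0$, of masses $\pi_i$. Let $K$ be the symmetric unimodal step function equal to $z_i$ on a set of measure $\pi_i/z_i$. Then $K$ is a kernel with $\theta=1$, and $V$ has the given distribution.

For $j=2s-1$, use the Gauss rule for the weight $ze^{-z}$. It has positive masses at the zeros of $L_s^{(1)}$ and is exact up to degree $j$.

For $j=2s$, start from the Gauss–Radau rule. It has positive masses at $0$ and at the zeros of $L_s^{(2)}$, and is exact up to degree $j$; see Gautschi (2004, Section 1.4) for both rules. Consider its moments of orders $0,\dots,2s$ as functions of the $s+1$ masses and the $s$ positive nodes. The Jacobian is non-singular, since no non-zero polynomial of degree at most $2s$ has a zero at the origin and $s$ further double zeros. By the implicit function theorem, the node $0$ can be moved to a small positive value while these moments are kept. The masses and the other nodes change arbitrarily little.

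Finally, Corollary 1 shows that (2) holds for $h=n^{-\alpha}$ exactly when $k\ge2\alpha/(1-\alpha)$. $\square$

The ratio $\|K\|_\infty/R(K)$ is unchanged by rescaling $K$, and its required value grows like $2/(1-\alpha)$ as $\alpha\to1$. No bounded kernel therefore serves for all $\alpha$. We turn to two unbounded ones. For $|u|\le1$ let

$$K_{\log}(u)=-\tfrac12\log|u|,\qquad K_\circ(u)=-\tfrac12\log\frac{\big|\sqrt{4-3u^2}-3|u|\big|}{2},$$

and let both vanish elsewhere. Lebesgue measure of a set is denoted by $|\cdot|$.

**Theorem 3** *Let $K$ be a kernel.*

1. *We have $k=\infty$ if and only if $|\{K>y\}|=\theta^{-1}e^{-y/\theta}$ for all $y>0$, that is, if and only if $K$ is a rearrangement of a rescaled $K_{\log}$. In that case $\sigma_KR(K)\ge1/3$, with equality for $K_{\log}$.*
2. *If $K$ is unimodal, then $l=1$ unless $K$ is uniform, in which case $k=1$.*
3. *If $k=l=\infty$, then $\sigma_KR(K)\ge1/\sqrt3$. The kernel $K_\circ$ has $k=l=\infty$, $R(K_\circ)=1$ and $\sigma_{K_\circ}^2=1/3$, and so attains this bound.*

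**Proof** The identity $|\{K>y\}|=\mathrm E(V^{-1};V>y)$ shows that the measures of the level sets and the law of $V$ determine each other. The density $\theta^{-2}ve^{-v/\theta}$ corresponds to $\theta^{-1}e^{-y/\theta}$. The kernel $K_{\log}$ has level sets of this measure, with $\theta=\frac12$.

Every measurable set $A$ satisfies $\int_Au^2du\ge|A|^3/12$, with equality for centred intervals. So $k=\infty$ implies

$$\sigma_K^2=\int_0^\infty\!\!\int_{K>y}u^2\,du\,dy\ge\frac1{12\theta^3}\int_0^\infty e^{-3y/\theta}dy=\frac1{9R(K)^2},$$

with equality for $K_{\log}$. This proves item 1.

For item 2, let $U'$ be an independent copy of $U$. Then

$$b_1=-\tfrac12\mathrm E\big[(U^2-U'^2)\{K(U)-K(U')\}\big].$$

For unimodal $K$ the product is non-positive, and $U^2\neq U'^2$ almost surely. Thus $b_1>0$ unless $V$ is constant. In that case $K$ is uniform and $a_1=R(K)^2>0$.

If $l=\infty$, then (5) gives

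$$\int_{K>y}(u^2-\sigma_K^2)\,du=\mathrm E\{(U^2-\sigma_K^2)V^{-1};V>y\}=0.$$

Hence $\sigma_K^2\ge|\{K>y\}|^2/12$ for every $y>0$. If also $k=\infty$, letting $y\to0$ gives $\sigma_K^2\ge1/\{3R(K)^2\}$.

It remains to examine $K_\circ$. On $[0,1]$, the function $u-u^3$ increases up to $1/\sqrt3$ and then returns to zero. It takes the same value at $u$ and at

$$u^*=\tfrac12\big(\sqrt{4-3u^2}-u\big),$$

which lies on the other side of the maximum. Put $\Delta(u)=|u^*-u|$. For $0<y\le1$, the set $\{u\in[0,1]:\Delta(u)\le y\}$ is an interval $[u_-,u_+]$ with $u_+=u_-^*$. Its length is $y$, and

$$\int_{u_-}^{u_+}(u^2-\tfrac13)\,du=-\tfrac13\big[u-u^3\big]_{u_-}^{u_+}=0.$$

It follows that, for every integrable $\varphi$ on $[0,1]$,

$$\int_0^1\varphi(\Delta(u))\,du=\int_0^1\varphi(y)\,dy,\qquad \int_0^1(u^2-\tfrac13)\varphi(\Delta(u))\,du=0.$$

Now $K_\circ(u)=K_{\log}(\Delta(|u|))$. The first identity shows that $K_\circ$ is a rearrangement of $K_{\log}$, so $k=\infty$ and $R(K_\circ)=1$. The second, with $\varphi=K_{\log}^{j+1}$ for $j\geq0$, gives $\sigma_{K_\circ}^2=\frac13$ and $b_j=0$ for all $j\ge1$. $\square$

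With the kernel $K_\circ$, under Condition 1 and for $nh/\log n\to\infty$, Theorem 1 becomes

$$\mathrm E\,\tilde m(x)=m(x)+\tfrac13h^2B(x)+O(h^4),\qquad \mathrm{Var}\,\tilde m(x)=\frac{\sigma^2(x)}{(n+1)hf(x)}\{1+O(h^2)\}.$$

For every non-uniform unimodal kernel, by contrast, the bias contains a term of exact order $h/n$ when $B(x)\ne0$.

The accuracy has a price. For $B(x)\neq0$, the least asymptotic mean squared error is proportional to $\{\sigma_KR(K)/n\}^{4/5}$. The product $\sigma_KR(K)$ equals $3/(5\sqrt5)$ for the Epanechnikov kernel and $1/(2\sqrt3)$ for the uniform one. Hence $k=\infty$ costs at least 24% more observations than the Epanechnikov kernel, and $k=l=\infty$ requires at least twice as many as the uniform kernel.

There is a simple reason why the logarithm works. If the design is uniform on the window, the non-zero $\kappa_i$ are exponential. Given that there are $N\geq1$ of them, the $w_i$ are the Dirichlet weights of the Bayesian bootstrap (Rubin 1981), and $\sum w_i^2$ has conditional mean $2/(N+1)$. For binomial $N$ with success probability $\pi$, the mean of $1/(N+1)$ is $\{1-(1-\pi)^{n+1}\}/\{(n+1)\pi\}$, which has no power corrections. The exponential term sets the final limit.

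**Proposition 1** *Assume Condition 1, and let $K$ have compact support and $k=\infty$. Suppose $nhf(x)\sim\tau R(K)\log n$ with $\tau>0$. Then (2) holds if $\tau>1$. It fails if $\tau<1$ and $m(x)^2\ne2\sigma^2(x)$.*

**Proof** With compact support, (7) and (8) hold uniformly for all $t\ge0$. In particular $p_\infty=\Pr(\kappa>0)\sim2hf(x)/R(K)$, so

$$P_0=(1-p_\infty)^n=n^{-2\tau+o(1)}.$$

Since $G=R(K)\psi$, we have

$$J_1=\frac{\sigma^2(x)R(K)\{1+O(h^2)\}}{hf(x)}\;n\int_0^{p_\infty}y(1-y)^{n-1}dy,$$

and the last factor is

$$n\int_0^{p_\infty}y(1-y)^{n-1}dy=\frac{1-(1-p_\infty)P_0}{n+1}-p_\infty P_0.$$

Moreover $\gamma=O(h^2)$ for all $t$. With $g_1$ replaced by 1, the integrals for $\mathrm E\bar Z$ and $J_2$ equal $\mathrm E\sum w_i$ and $\mathrm E\sum_{i\ne j}w_iw_j$, which are at most one. Thus $\mathrm E\bar Z=O(h^2)$ and $J_2=O(h^4)=o(h/n)$. By (6),

$$\mathrm{Var}\,\tilde m(x)-\sigma^2(x)R(K)/\lambda=\{m(x)^2-2\sigma^2(x)+o(1)\}P_0+O(h/n).$$

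The claim follows because $h/n=n^{-2+o(1)}$. $\square$

## 3 Accuracy with a parametric start

Now let the guide be $m(\cdot,\hat\beta)$, fitted to the same data, and let $\hat m(x)$ be the resulting version of (3). We compare it with $\tilde m(x)$ for the fixed guide $m_0=m(\cdot,\beta_0)$. Following Glad (1998b), we use an influence function representation of $\hat\beta$, here with explicit moment assumptions.

**Condition 2**

1. *$K$ has compact support.*
2. *$\hat\beta$ and $\beta_0$ lie in a compact convex set $\Theta\subset\mathbb R^q$, and $m(z,\beta)$ is $C^3$ and non-zero on a neighbourhood of $\{x\}\times\Theta$.*
3. *$\hat\beta-\beta_0=\bar I+\epsilon_n$, where $\bar I$ is the average of $I_i=I(X_i,Y_i)$, $\mathrm EI=0$, $\mathrm E|I|^4<\infty$ and $\mathrm E|\epsilon_n|^2=O(n^{-2})$.*
4. *$\mathrm E(Y^4+|I|^4\mid X=z)$ is bounded near $x$, and $\mathrm E(YI\mid X=z)$ is continuous at $x$.*

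**Theorem 4** *Under Conditions 1 and 2,*

$$\mathrm E\,\hat m(x)=\mathrm E\,\tilde m(x)+o(h/n),\qquad \mathrm{Var}\,\hat m(x)=\mathrm{Var}\,\tilde m(x)+O(h/n).$$

**Proof** We drop the argument $x$ from the estimators and write $\|\cdot\|_s$ for the $L^s$ norm of a random variable. Let $\delta=\hat\beta-\beta_0$. Since $\Theta$ is bounded, $|\delta|\le|\bar I|+\min(C,|\epsilon_n|)$. Hence

$$\mathrm E|\delta|^4\le C(\mathrm E|\bar I|^4+\mathrm E|\epsilon_n|^2)=O(n^{-2}).$$

Put $u_i=(X_i-x)/h$ and $\bar Y=\sum w_i|Y_i|$. By Jensen's inequality, $\bar Y$ and $\sum w_i|I_i|$ are bounded in $L^4$. By Chebyshev's inequality and the symmetry of $K$, $S/(nh)\to f(x)$ in probability, while $\sum\kappa_iu_i$ and $\sum\kappa_iY_iu_i$ are $o_P(nh)$. Also $\sum\kappa_i^2=O_P(nh)$. Therefore

$$\sum w_iu_i,\qquad\sum w_iY_iu_i,\qquad\sum w_i^2\tag{12}$$

tend to zero in probability. Being bounded in $L^4$, they tend to zero in $L^2$.

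Let $\rho(z,\beta)=m(x,\beta)/m(z,\beta)$ and $\Phi(\beta)=\sum w_iY_i\rho(X_i,\beta)$, so that $\hat m=\Phi(\hat\beta)$ and $\tilde m=\Phi(\beta_0)$. Since $\rho(x,\beta)=1$, each first or second derivative of $\rho$ in $\beta$ has the form $(z-x)H(\beta)+o(|z-x|)$, uniformly on $\Theta$ and with $H$ bounded. Consequently

$$\Gamma=h^{-1}\sup_\Theta(|\nabla\Phi|+|\nabla^2\Phi|)\le C\Big|\sum w_iY_iu_i\Big|+o(1)\bar Y$$

satisfies $\|\Gamma\|_4=O(1)$ and $\|\Gamma\|_2=o(1)$. With $A=\nabla\Phi(\beta_0)$, Taylor's formula gives

$$|\hat m-\tilde m|\le h\Gamma|\delta|,\qquad |\hat m-\tilde m-A^T\bar I|\le h\Gamma(|\epsilon_n|+|\delta|^2).$$

Now use $|\tilde m|\le C\bar Y$, Hölder's inequality, and the symmetry of $A$ and $\tilde m$ in the observations. We get $\mathrm E(\hat m-\tilde m)^2=O(h^2/n)$ and

$$\mathrm E(\hat m-\tilde m)=\mathrm EA^TI_1+o(h/n),\qquad \mathrm E\,\tilde m(\hat m-\tilde m)=\mathrm E\,\tilde mA^TI_1+O(h/n).\tag{13}$$

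Let a superscript $-$ mark a quantity computed without the first observation. Such a quantity is independent of the centred variable $I_1$. We have

$$\tilde m-\tilde m^-=w_1\{Y_1\rho(X_1,\beta_0)-\tilde m^-\},\qquad A-A^-=w_1\{Y_1\nabla\rho(X_1,\beta_0)-A^-\},$$

also when a window is empty. Hence $|\tilde mA-\tilde m^-A^-|\le Chw_1(|Y_1|+\bar Y^-)^2$. Conditioning on the design gives

$$|\mathrm E\,\tilde mA^TI_1|=|\mathrm E(\tilde mA-\tilde m^-A^-)^TI_1|\le Ch\,\mathrm Ew_1\le Ch/n.$$

Likewise $\mathrm EA^TI_1=\mathrm E(A-A^-)^TI_1$, which has two parts. By the continuity in Condition 2, the first is

$$\frac1n\mathrm E\sum w_i\nabla\rho(X_i,\beta_0)^T\,\mathrm E(Y_iI_i\mid X_i)=\frac hn\Big\{O\Big(\Big|\mathrm E\sum w_iu_i\Big|\Big)+o(1)\Big\}.$$

Using $|A^-|\le|A|+|A-A^-|$, the second is at most

$$\mathrm Ew_1|A^-||I_1|\le\frac1n\|A\|_2\Big\|\sum w_i|I_i|\Big\|_2+\frac{Ch}n\,\mathrm E\sum w_i^2$$

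in absolute value. Both parts are $o(h/n)$, by (12) and because $|A|\le h\Gamma$. Together with (13), this proves the claim for the mean. The claim for the variance follows from

$$\mathrm{Var}\,\hat m-\mathrm{Var}\,\tilde m=2\,\mathrm{Cov}(\tilde m,\hat m-\tilde m)+\mathrm{Var}(\hat m-\tilde m).\qquad\square$$

Under Condition 2, Corollary 1 and Proposition 1 thus hold unchanged for $\hat m$, as does Theorem 2 among compactly supported kernels. The coefficient of $h/n$ in the bias is also unchanged. The cancellation of all further bias terms by $K_\circ$ is claimed only for a fixed start.

**Remark** The variance part of Theorem 1 extends to $d$-dimensional predictors, with bandwidths $h_1,\dots,h_d$ and $K(u)=K(-u)$. In the proof, the volume factor $h$ becomes $h_1\cdots h_d$ and the Taylor error $h^2$ becomes $\sum h_j^2$. Thus $\lambda=(n+1)h_1\cdots h_df(x)$, and the remainder is $O(\lambda^{-1}\sum h_j^2+e^{-c\lambda})$.

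Infinite variance order is possible even among the product kernels used in Glad (1998b). The logarithm of a gamma variable is infinitely divisible (Shanbhag and Sreehari 1977). So there are independent, identically distributed $W_1,\dots,W_d>0$ whose product has density $ze^{-z}$, and necessarily $\mathrm EW_1^{-1}=1$. Let $K_1$ be the symmetric unimodal function with $|\{K_1>y\}|=\mathrm E(W_1^{-1};W_1>y)$. It is a density on $[-\frac12,\frac12]$, and $K_1(U_1)$ has the law of $W_1$ when $U_1$ has density $K_1$. By (4), the kernel $K(u)=\prod_jK_1(u_j)$ has $k=\infty$.
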